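# Approximating Individual Explanation Budgets and General Norms in Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation size of an object in a decision tree is the number of distinct attributes tested on its path. Souza, Cicalese, Laber and Molinaro gave an $O(\log n)$-approximation for the maximum and the average of both explanation size and depth on $n$ objects. We strengthen this to a guarantee for each object separately.

Let $m<n^2/2$ be the number of pairs of objects from different classes, and fix $\varepsilon>0$. If every object has its own budget and some tree meets all the budgets, we find in polynomial time a tree that meets each of them within a factor $(1+\varepsilon)\ln m+O_\varepsilon(1)$. For any monotone norm of the explanation sizes with efficiently computable values and subgradients, we obtain the ratio $(2+\varepsilon)\ln m+O_\varepsilon(1)$. This covers the largest average over any number of groups. The same results hold for depth, and one tree is within $O(\log n)$ in both measures. Unless $\mathsf P=\mathsf{NP}$, neither coefficient of $\ln m$, 1 or 2, can be lowered.

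## 1 Introduction

A decision tree justifies each of its decisions by a rule, the conjunction of the tests on a root-to-leaf path. Such a rule is easier to read when it mentions few attributes. Souza, Cicalese, Laber and Molinaro [18] called this number the *explanation size*. They showed that optimal explanation size is compatible with nearly optimal depth. Their main algorithmic result [18, Theorem 3] builds one tree that is within $O(\log n)$ of the optimum for four metrics: the worst case and the weighted average, of explanation size and of depth.

An explanation, however, is given to an individual, and the four metrics say little about who receives the long ones. Take $n$ equally weighted objects from distinct classes, with one indicator attribute per object. Every tree without redundant tests is a chain, and all chains agree on the four metrics. Yet a given object may be explained by one attribute or by $n-1$.

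A designer may therefore want to specify more. Some decisions may need very short rules, and each of many overlapping groups may need short rules on average. We show that such requirements can be met within a single logarithmic factor.

**Our contributions.** Let $m$ be the number of pairs of objects from different classes, so that $\ln m=\Theta(\log n)$. For every fixed $\varepsilon>0$ we prove the following.

- *Individual budgets.* Any feasible vector of budgets, one per object, can be met in polynomial time within a factor $(1+\varepsilon)\ln m+O_\varepsilon(1)$ (Theorem 1, Item 1).
- *Convex requirements.* Any feasible, downward closed convex requirement with a separation oracle can be met within $(2+\varepsilon)\ln m+O_\varepsilon(1)$. Feasibility in expectation, by a random tree, is enough (Theorem 1, Item 2). This extends [18, Theorem 3] from the maximum and the average to any fixed number of monotone norms with value and subgradient oracles (Corollary 1).
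- *Matching hardness.* Unless $\mathsf P=\mathsf{NP}$, both coefficients of $\ln m$ are optimal (Theorem 2). The lower bound 1 is the usual reduction from set cover. The lower bound 2 needs a new reduction, and holds already for the largest group average.

The main technical step is a relaxation that follows the heaviest node on each level of an unknown tree, under all weightings of the pairs at once. It lets the work done for small budgets count in full towards larger ones, whereas restarting at each budget scale would lose a constant factor.

The results are theoretical, as the exponent of the running time depends on $\varepsilon$. The constants are exact in terms of $m$. In terms of $\ln n$, our upper and lower bounds differ by a factor of two.

## 2 Related work

**Depth of decision trees.** For identifying an object, logarithmic approximations of the average cost appear in [14, 12]. Zhuo and Nagarajan [20] obtain $8\ln n$ with arbitrary test costs, and Szyfelbein [19] gives simple logarithmic algorithms for the worst case and the average.

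For classification, counting pairs from different classes is a standard measure of progress. It underlies Moshkov's greedy algorithm, whose ratio for worst-case depth is $\ln m+1$ (see [16]), and the algorithm EC² [10]. Cicalese, Laber and Saettler [6] use it to approximate the worst case and the average together within $O(\log n)$. Al-Thani, Cui and Nagarajan [2] treat higher moments under one prior. We know of no earlier approximation guarantee for arbitrary individual budgets or arbitrary monotone norms. Item 1 of Theorem 1 shows that individual budgets admit, up to $\varepsilon$, the leading constant that Moshkov's algorithm attains for one common budget.

**Explanation size.** The closest work is [18]. We use its correspondence between explanation size and multiway trees, and its conversion through alphabetic codes. Lemma 1 below only records these constructions object by object.

**Norms and groups in ordering problems.** When the solution is a fixed order rather than a tree, $\ell_p$ norms of cover times are studied in [9]. Min-max objectives over agents or scenarios are studied in [5, 15].

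**Techniques.** Following a heavy path to bound an optimal tree from below is classical [14, 16]. So is replacing a random procedure by logarithmically many samples [1]. Applying that idea on top of an approximation algorithm multiplies two logarithms, which we avoid. We also use multiplicative weights [3] and the round-or-cut form of the ellipsoid method [4]. Our lower bound combines the hardness of set cover [7, 17] with that of coloring low-discrepancy hypergraphs [13].

## 3 Model

An instance has a set $O$ of $n$ objects, each with a class, and $d$ numerical attributes. Objects from different classes differ on some attribute. For $S\subseteq O$, let $S(a,x)=\{o\in S:a(o)=x\}$, and let $\mathcal P(S)$ be the set of unordered pairs of objects of $S$ from different classes. We write $\mathcal P=\mathcal P(O)$ and $m=|\mathcal P|$, and assume $m\ge2$. Then $n-1\le m<n^2/2$. We use $\log$ for the base 2 logarithm.

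A *threshold tree*, or simply a tree, performs tests "$a(o)<t$", and the objects reaching any one leaf share a class. Let $\mathrm{depth}_T(o)$ be the number of tests on the path of $o$, and $\mathrm{expl}_T(o)$ the number of distinct attributes they use. We view both as vectors indexed by $O$, and compare vectors coordinatewise. Note that $1\le\mathrm{expl}_T(o)\le d$.

A norm $f$ is *monotone* if $0\le x\le y$ implies $f(x)\le f(y)$. It need not be symmetric, and we allow seminorms with $f(\mathbf 1)>0$. Put
$$\mathrm{expl}^*_f=\min_Tf(\mathrm{expl}_T),\qquad \mathrm{depth}^*_f=\min_Tf(\mathrm{depth}_T).$$
Examples are the maximum, weighted averages and, for a family $\mathcal G$ of groups of objects,
$$f_{\mathcal G}(x)=\max_{G\in\mathcal G}\frac1{|G|}\sum_{o\in G}|x(o)|.$$

A *requirement* is a convex, downward closed set $\mathcal B\subseteq\mathbb R_{\ge0}^O$, given by a polynomial-time separation oracle.

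In a *multiway tree*, an internal node queries an attribute and has one child for each value occurring among the objects that reach it. Each leaf again holds a single class.

**Lemma 1** (after [18]).

1. *For every threshold tree $T$ there is a multiway tree $M$ with $\mathrm{depth}_M\le\mathrm{expl}_T$.*
2. *From a multiway tree $M$ one can build, in polynomial time, a threshold tree $T$ with $\mathrm{expl}_T(o)\le\mathrm{depth}_M(o)$ and $\mathrm{depth}_T(o)\le2\,\mathrm{depth}_M(o)+\log n$ for all $o$.*

The proof is in Appendix A.

## 4 Guarantees for individual objects

We seek trees that satisfy
$$\mathrm{expl}_T(o)\le\lambda\, b(o)\quad\text{and}\quad\mathrm{depth}_T(o)\le2\lambda\, b(o)+\log n\qquad\text{for every }o\in O.\tag{1}$$

**Theorem 1.** *For every fixed $\varepsilon>0$ there are a constant $C$ and deterministic polynomial-time algorithms for the following tasks.*

1. *(Budgets.) Given $b\in\mathbb N^O$ such that $\mathrm{expl}_{T^*}\le b$ for some tree $T^*$, find a tree $T$ satisfying (1) with $\lambda=(1+\varepsilon)\ln m+C$.*
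2. *(Convex requirements.) Given a requirement $\mathcal B$ that contains $\mathbb E[\mathrm{expl}_{T^*}]$ for some random tree $T^*$, find $b\in\mathcal B$ and a tree $T$ satisfying (1) with $\lambda=(2+\varepsilon)\ln m+C$.*

*In each item, if the hypothesis holds with $\mathrm{depth}_{T^*}$ in place of $\mathrm{expl}_{T^*}$, one can also ensure $\mathrm{depth}_T\le\lambda b$.*

The tree $T^*$ is not given to the algorithm, and $\lambda$ does not depend on the number of constraints that define $\mathcal B$.

**Corollary 1.** *Fix $k$ and $\varepsilon>0$. Let $f_1,\dots,f_k$ be monotone norms whose values and subgradients are computable in polynomial time. For $\lambda=(2+\varepsilon)\ln m+O_\varepsilon(1)$, one can find in polynomial time a tree $T$ such that, for all $i$,*
$$f_i(\mathrm{expl}_T)\le k\lambda\,\mathrm{expl}^*_{f_i},\qquad f_i(\mathrm{depth}_T)\le(2k\lambda+\log n)\,\mathrm{depth}^*_{f_i}.$$
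*One can also find a tree $T'$ with $f_i(\mathrm{depth}_{T'})\le k\lambda\,\mathrm{depth}^*_{f_i}$ for all $i$.*

The four bounds of [18, Theorem 3] are the case $k=2$, with the maximum and a weighted average. Any number of explicitly listed groups counts as the single norm $f_{\mathcal G}$.

The next theorem shows that the difference between the two items of Theorem 1 is unavoidable.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $C\ge0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm performs either of the following tasks, even with two classes.*

1. *Given budgets $b$ that some tree meets, find a tree $T$ with $\mathrm{expl}_T\le((1-\varepsilon)\ln m+C)\,b$.*
2. *Given an explicit list $\mathcal G$ of groups, find a tree $T$ with $f_{\mathcal G}(\mathrm{expl}_T)\le((2-\varepsilon)\ln m+C)\,\mathrm{expl}^*_{f_{\mathcal G}}$.*

*The same holds with depth in place of explanation size.*

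Theorem 1 and Corollary 1 are proved in Appendix B, and Theorem 2 in Appendix C.

## 5 The algorithm

By Lemma 1 we may work with multiway trees. Fix $\delta\le1/10$ with $1/\delta$ an integer, and set
$$\eta=\delta^3,\qquad K=16/\eta^2,\qquad\tau_0=0,\qquad\tau_j=(1+\delta)^{j-1}\quad(1\le j\le J),$$
where $J$ is the first index with $\tau_J\ge d+1$.

### 5.1 The relaxation

For a probability distribution $p$ on $\mathcal P$, define
$$\Delta(p)=1-\min_a\max_x\,p\big(\mathcal P(O(a,x))\big).$$
This is the largest mass of pairs that one query is sure to eliminate.

In any multiway tree, the mass of the heaviest node drops by at most $\Delta(p)$ from one level to the next. We need a linear form of this fact, although the identity of the heaviest node depends on $p$. So we name nodes by *pointers*, which are tuples $\pi\in\mathcal P^K$. On each level, $\pi$ selects the node containing most of its entries. There are polynomially many pointers, and one sampled from $p^K$ selects, on average, a nearly heaviest node.

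A *table* $q$ consists of vectors $q_{j,\pi}\in[0,1]^{\mathcal P}$, for $1\le j\le J$ and $\pi\in\mathcal P^K$. We put $q_{0,\pi}=0$. Informally, $q_{j,\pi}(e)$ is the probability that the pair $e$ lies outside the node selected by $\pi$ on a random level of mean $\tau_j$. The *drift inequalities* are
$$\mathbb E_{\pi'\sim p^K}\langle p,q_{j,\pi'}\rangle\le\langle p,q_{i,\pi}\rangle+(\tau_j-\tau_i)\Delta(p)+\eta,\tag{2}$$
for all $0\le i<j\le J$, all pointers $\pi$ and all distributions $p$. Each of them is linear in $q$.

**Lemma 2** (Trees give tables). *In each case below there is a table $q^*$ that satisfies all inequalities (2) with $\eta/2$ in place of $\eta$. It also has the stated property for all $j\ge1$, $\pi$, $e\in\mathcal P$ and $o\in e$.*

1. *For a multiway tree $M$: $\;q^*_{j,\pi}(e)=1$ whenever $\tau_j\ge\mathrm{depth}_M(o)$.*
2. *For a random multiway tree $M$: $\;q^*_{j,\pi}(e)\ge1-\mathbb E[\mathrm{depth}_M(o)]/(2\tau_j)$.*

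### 5.2 The rounding

We describe the tree as a strategy that queries an unknown object. It keeps the set $S$ of objects consistent with the answers, and $N$ vectors $v_1,\dots,v_N$ taken from the table. For a parameter $\theta\in[1/3,1]$, let $N$ be the least integer with $(1+\eta\theta)^N>m^{1+\delta}$. Define
$$W(e)=\prod_{r=1}^N(1+\eta v_r(e)),\qquad\Phi=\sum_{e\in\mathcal P(S)}W(e),$$
and let $p$ be the distribution $W/\Phi$ on $\mathcal P(S)$. There are two operations.

- **Query.** Ask for an attribute attaining the minimum in $\Delta(p)$, and update $S$. Halt if $\mathcal P(S)=\emptyset$.
- **Move$(r,j)$.** Replace $v_r$ by a vector $q_{j,\pi'}$ minimizing $\langle p,q_{j,\pi'}\rangle$.

In Algorithm 1, the quantities $\Phi$, $p$ and the *bucket* $\ell=\lfloor\min\{1,D\Delta(p)\}/\eta\rfloor$ always refer to the current state.

```
Algorithm 1: Round(q, θ)
 1  S ← O;  v_1, …, v_N ← 0
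 2  for j = 1, …, J                                  (stage j)
 3      D ← τ_j − τ_{j−1};  z_0, …, z_{1/η} ← 0
 4      for r = 1, …, N                              (advance)
 5          while z_ℓ < ηD:  { z_ℓ ← z_ℓ + 1;  Query }
 6          z_ℓ ← z_ℓ − ηD;  Move(r, j)
 7      while Φ > m^{1+δ}                            (repair)
 8          if Δ(p) ≥ δ/(8τ_j):  Query
 9          else:  Move(r, j) for an r maximizing ⟨p, v_r⟩
```

The counters $z_\ell$ ensure that each move is paid for by queries made when $\Delta(p)$ had about the same value. The repair phase keeps the errors $\eta$ in (2) from accumulating over the stages.

**Lemma 3** (Round or cut). *Let $q$ be a table, $\theta\in[1/3,1]$ and $b\in[1,d+1]^O$, all rational. Suppose that*
$$q_{j,\pi}(e)\ge\theta\quad\text{for all }\pi,\text{ whenever }o\in e\text{ and }\tau_j\ge b(o).\tag{3}$$
*In polynomial time one can find either an inequality (2) violated by $q$, or a multiway tree $M$ with $\mathrm{depth}_M\le\lambda_\theta b$, where*
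$$\lambda_\theta=(1+40\delta)\frac{\ln m}{\theta}+4\delta^{-4}.$$

The two cases of Lemma 2 allow $\theta$ close to $1$ and to $1/2$. This is the source of the constants 1 and 2.

## 6 Conclusion

The logarithmic guarantee for short rules extends from two aggregate statistics to individual budgets and to convex requirements. Assuming $\mathsf P\ne\mathsf{NP}$, the respective thresholds are $\ln m$ and $2\ln m$, up to lower-order terms. We have not determined the best constants in terms of $\ln n$, or the best constants when one tree must serve both measures or several norms. It would also be useful to reach the same thresholds with an algorithm fast enough for practice.

## References

[1] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

[2] H. Al-Thani, Y. Cui, V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[3] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing, 2012.

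[4] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000.

[5] Q. Chen, S. Im, B. Moseley, C. Xu, R. Zhang. Min-max submodular ranking for multiple agents. AAAI, 2023.

[6] F. Cicalese, E. Laber, A. Saettler. Decision trees for function evaluation: simultaneous optimization of worst and expected cost. arXiv:1309.2796.

[7] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.

[8] E. Gilbert, E. Moore. Variable-length binary encodings. Bell System Technical Journal, 1959.

[9] D. Golovin, A. Gupta, A. Kumar, K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. FSTTCS, 2008.

[10] D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. NIPS, 2010.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

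[12] A. Gupta, V. Nagarajan, R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. Mathematics of Operations Research, 2017.

[13] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. SODA, 2015; ECCC TR14-043.

[14] S. R. Kosaraju, T. Przytycka, R. Borgstrom. On an optimal split tree problem. WADS, 1999.

[15] M. Mastrolilli, N. Mutsanas, O. Svensson. Single machine scheduling with scenarios. Theoretical Computer Science, 2013.

[16] M. Moshkov, B. Zielosko. *Combinatorial Machine Learning: A Rough Set Approach*. Springer, 2011.

[17] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. Theory of Computing, 2015.

[18] V. F. C. Souza, F. Cicalese, E. S. Laber, M. Molinaro. Decision trees with short explainable rules. NeurIPS, 2022.

[19] M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036.

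[20] Z. Zhuo, V. Nagarajan. A simple approximation algorithm for optimal decision tree. arXiv:2505.15641.

# Appendix

## A Multiway trees and individual explanation sizes

*Proof of Lemma 1.* For Item 1, simulate $T$, querying the value of an attribute the first time $T$ tests it. Later tests on that attribute need no query. The resulting multiway tree makes at most $\mathrm{expl}_T(o)$ queries on $o$.

For Item 2, we use the Gilbert–Moore code [8]. Given positive integers $n_1,\dots,n_r$ with sum $n_0$, it yields in polynomial time an ordered binary tree whose $i$-th leaf has depth at most $\log(n_0/n_i)+2$.

Replace each node of $M$ by such a tree, where $n_i$ counts the objects reaching its $i$-th child in order of attribute value. Since the order is preserved, the new nodes can be realized by threshold tests on the same attribute. Hence $\mathrm{expl}_T(o)\le\mathrm{depth}_M(o)$. Along the path of $o$ the logarithms telescope to at most $\log n$, which gives the depth bound. $\square$

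## B Proof of Theorem 1

We first prove the two lemmas of Section 5, and then combine them with the ellipsoid method.

### B.1 Proof of Lemma 2

Fix a multiway tree $M$ for the moment. For a node $\nu$, let $\mathcal P_\nu$ be the set of pairs in $\mathcal P$ whose two objects reach $\nu$. These sets are disjoint for distinct nodes of the same depth. Let $\mu_s(p)$ be the maximum of $p(\mathcal P_\nu)$ over the nodes of depth $s$, or $0$ if there are none.

**Claim 1.** *For all $s\ge0$, $\;\mu_{s+1}(p)\ge\mu_s(p)-\Delta(p)$.*

*Proof of the claim.* We may assume $\mu_s(p)>\Delta(p)$. A node $\nu$ attaining $\mu_s(p)$ then contains a pair, so it is internal and queries some attribute $a$. By the definition of $\Delta$, some value $x$ has $p(\mathcal P(O(a,x)))\ge1-\Delta(p)$. Thus $\mathcal P_\nu\cap\mathcal P(O(a,x))$ has mass at least $\mu_s(p)-\Delta(p)>0$. This is the set of pairs of a child of $\nu$. $\square$

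For a pointer $\pi$, let $C_s(\pi)$ be the set $\mathcal P_\nu$ that contains the most entries of $\pi$ among the nodes of depth $s$. Ties are broken by a fixed order, and $C_s(\pi)=\emptyset$ if there is no node of depth $s$. Clearly $p(C_s(\pi))\le\mu_s(p)$ for every $\pi$.

**Claim 2.** $\mathbb E_{\pi\sim p^K}\,p(C_s(\pi))\ge\mu_s(p)-\eta/2$.

*Proof of the claim.* Assume there are nodes of depth $s$, as otherwise the claim is trivial. Let $\hat p$ be the empirical distribution of $\pi$, and let $\xi=\max_\nu|\hat p(\mathcal P_\nu)-p(\mathcal P_\nu)|$ over these nodes. By disjointness,
$$\mathbb E\,\xi^2\le\sum_\nu\mathrm{Var}\,\hat p(\mathcal P_\nu)\le\sum_\nu\frac{p(\mathcal P_\nu)}K\le\frac1K.$$
Since $C_s(\pi)$ maximizes $\hat p$, we have $p(C_s(\pi))\ge\mu_s(p)-2\xi$. Finally, $2\,\mathbb E\,\xi\le2/\sqrt K=\eta/2$. $\square$

We now choose the levels. Let $X=1$ in Case 1, and let $X$ be uniform on $[0,2]$ in Case 2. Let $Y$ be uniform on $[0,1)$, with $M,X,Y$ independent, and put $s_j=\lfloor\tau_jX+Y\rfloor$. Then $0=s_0\le s_1\le\dots\le s_J$ and $\mathbb E\,s_j=\tau_j$. Define
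$$q^*_{j,\pi}(e)=\Pr_{M,X,Y}\big[e\notin C_{s_j}(\pi)\big].$$
This agrees with $q^*_{0,\pi}=0$, because $C_0(\pi)=\mathcal P$. For $i<j$ and any $\pi$ and $p$, Claim 2 and then Claim 1 give
$$
\begin{aligned}
\mathbb E_{\pi'\sim p^K}\langle p,q^*_{j,\pi'}\rangle-\langle p,q^*_{i,\pi}\rangle
&\le\mathbb E\big[\mu_{s_i}(p)-\mu_{s_j}(p)\big]+\eta/2\\
&\le\mathbb E[s_j-s_i]\,\Delta(p)+\eta/2\\
&=(\tau_j-\tau_i)\Delta(p)+\eta/2.
\end{aligned}
$$

For the remaining property, let $o\in e$ and $s\ge\mathrm{depth}_M(o)$. A node of depth $s$ reached by $o$ must be its leaf, and a leaf contains no pair. Hence $e\notin C_s(\pi)$. As depths are integers,
$$q^*_{j,\pi}(e)\ge\Pr[\tau_jX\ge\mathrm{depth}_M(o)].$$
In Case 1 this is $1$ when $\tau_j\ge\mathrm{depth}_M(o)$. In Case 2 it is at least $1-\mathbb E[\mathrm{depth}_M(o)]/(2\tau_j)$. $\square$

### B.2 Proof of Lemma 3

Run Algorithm 1 once for each object, answering the queries with that object's values. Whenever a move replaces a vector $v$ by $v'$, check that
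$$\langle p,v'-v\rangle\le D\Delta(p)+\eta\quad\text{in Line 6},\tag{4}$$
$$\langle p,v'\rangle\le\tau_j\Delta(p)+\eta\quad\text{in Line 9},\tag{5}$$
where $p$ is the distribution just before the move.

In Line 6 we have $v=q_{j-1,\pi}$ for some $\pi$. Also, $v'$ is a minimizer, so $\langle p,v'\rangle$ is at most the left side of (2). A failure of (4) or (5) therefore exhibits a violated inequality (2), with $i=j-1$ or $i=0$ respectively. In that case we stop and return it. The analysis below applies as long as no check has failed.

Put $L=\eta N$. From the minimality of $N$, the inequality $\ln(1+x)\ge x/(1+x)$, and $m\ge2$,
$$L\le(1+\delta)(1+\eta)\frac{\ln m}\theta+\eta\le(1+2\delta)\frac{\ln m}\theta\le4\ln m.\tag{6}$$

**Claim 3.** *A query either halts the run or lowers $\ln\Phi$ by at least $\Delta(p)$. A move from $v$ to $v'$ raises $\ln\Phi$ by at most $\eta\langle p,v'-v\rangle+\eta^2$.*

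*Proof of the claim.* A query to $a$ with answer $x$ multiplies $\Phi$ by $p(\mathcal P(O(a,x)))\le1-\Delta(p)\le e^{-\Delta(p)}$. For $x,y\in[0,1]$,
$$\frac{1+\eta y}{1+\eta x}=1+\eta(y-x)+\frac{\eta^2x(x-y)}{1+\eta x}\le1+\eta(y-x)+\eta^2.$$
So a move multiplies $\Phi$ by at most $1+\eta\langle p,v'-v\rangle+\eta^2$. Now use $\ln(1+t)\le t$. $\square$

Initially $\Phi=m$, and Line 7 ensures $\Phi\le m^{1+\delta}$ at the end of every completed stage. We bound the cost of the two phases of stage $j$.

**Claim 4.** *The advance phase makes at most $D(L+2)+2/\eta$ queries. If it is completed, it raises $\ln\Phi$ by at most $3\eta L$.*

*Proof of the claim.* Let $A_\ell$ and $B_\ell$ count the queries and the moves made so far in this phase with bucket $\ell$. Then $z_\ell=A_\ell-\eta DB_\ell$, and Lines 5–6 maintain $0\le z_\ell<\eta D+1$. Since $\sum_\ell B_\ell\le N$,
$$\sum_\ell A_\ell\le\eta DN+(1/\eta+1)(\eta D+1)\le D(L+2)+2/\eta.$$

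Consider a move with bucket $\ell$. By (4), and because the table has entries in $[0,1]$,
$$\langle p,v'-v\rangle\le\min\{1,D\Delta(p)\}+\eta\le(\ell+2)\eta.$$
By Claim 3, this move raises $\ln\Phi$ by at most $(\ell+3)\eta^2$.

A query with bucket $\ell$ lowers $\ln\Phi$ by at least $\Delta(p)\ge\ell\eta/D$. As $A_\ell\ge\eta DB_\ell$, these queries together lower it by at least $\ell\eta^2B_\ell$. The net increase over all buckets is therefore at most $3\eta^2N=3\eta L$. $\square$

**Claim 5.** *The repair phase makes at most $24\delta^2L\tau_j+1$ queries and at most $48L/\delta+1$ moves.*

*Proof of the claim.* Suppose $\Phi>m^{1+\delta}$. The entropy of $p$ is at most $\ln m$, so
$$\eta\sum_{r=1}^N\langle p,v_r\rangle\ge\sum_ep(e)\ln W(e)=\ln\Phi+\sum_ep(e)\ln p(e)>\delta\ln m.$$
By (6), the vector $v$ replaced in Line 9 thus has $\langle p,v\rangle\ge\delta\ln m/L\ge\delta/4$. That line is executed only when $\tau_j\Delta(p)<\delta/8$, so (5) gives $\langle p,v'\rangle\le\delta/8+\eta$. By Claim 3, the move lowers $\ln\Phi$ by at least
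$$\eta(\delta/8-2\eta)\ge\eta\delta/16.$$
A query in Line 8 either halts the run or lowers $\ln\Phi$ by at least $\delta/(8\tau_j)$.

By Claim 4, the quantity $\ln\Phi-(1+\delta)\ln m$ is at most $3\eta L$ when the phase starts. It is positive before each operation of the phase. Both bounds follow, using $\eta=\delta^3$. $\square$

We now add up the stages $1,\dots,j$. Their values of $D$ sum to $\tau_j$. Moreover, $\sum_{i\le j}\tau_i\le(1+\delta)\tau_j/\delta$, and $j\le\tau_j/\delta$ by Bernoulli's inequality. So these stages make at most
$$\tau_j(L+2)+j\Big(\frac2\eta+1\Big)+24\delta(1+\delta)L\tau_j\le\tau_j\big((1+27\delta)L+3\delta^{-4}\big)\tag{7}$$
queries.

Consider the run for an object $o$, and let $j$ be the first index with $\tau_j\ge b(o)$. Since $1\le b(o)\le d+1$, this index exists and $\tau_j\le(1+\delta)b(o)$.

Suppose the run completes stage $j$ without halting. Then $S$ contains $o$ and an object of another class, and the two form a pair $e\in\mathcal P(S)$. Every $v_r$ now has the form $q_{j,\pi}$, so (3) gives
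$$\Phi\ge W(e)\ge(1+\eta\theta)^N>m^{1+\delta}.$$
This contradicts the exit condition of Line 7. Hence the run halts in stage $j$ or earlier. By (6) and (7), the number of its queries is at most
$$(1+\delta)\Big((1+27\delta)(1+2\delta)\frac{\ln m}\theta+3\delta^{-4}\Big)b(o)\le\lambda_\theta\, b(o).$$

The strategy is deterministic and halts only when $S$ has a single class. So if no check fails, its $n$ runs form the required multiway tree.

By Claims 4 and 5, each run performs polynomially many operations. A move inspects $m^K$ pointers. Each $W(e)$ is a product of $N=O_\delta(\log m)$ rational factors read from the table. Thus all computations, including that of a violated inequality, can be done exactly in polynomial time. $\square$

### B.3 Proof of Item 1: Budgets

The hypothesis forces $b(o)\ge1$, and we may replace $b(o)$ by $\min\{b(o),d\}$. Set $\theta=1-\delta$, and let $R$ be the convex set of tables satisfying (2) and (3).

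Lemma 1 gives a multiway tree with depths at most $b$. Let $q^*$ be its table from Case 1 of Lemma 2. Changing every entry by at most $\eta/4$ changes each side of (2) by at most $\eta/4$, and preserves (3). So every table within $\ell_\infty$ distance $\eta/4$ of $q^*$ lies in $R$. In particular, $R$ contains a cube of side $\eta/4$.

Apply the central-cut ellipsoid method [11, Section 3.2] in dimension $Jm^{K+1}$. At each center $q$, first test the explicit constraints, namely (3) and $0\le q\le1$. If they hold, call Lemma 3. We obtain either a tree, and stop, or an inequality that is valid for $R$ and violated by $q$.

After polynomially many cuts, the ellipsoid would have smaller volume than the cube it contains. So we obtain in polynomial time a multiway tree $M$ with $\mathrm{depth}_M\le\lambda_{1-\delta}b$. For $\delta$ small enough, $(1+40\delta)/(1-\delta)\le1+\varepsilon$, and Lemma 1 yields (1). $\square$

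### B.4 Proof of Item 2: Convex requirements

Now the budgets are variables too. Let $R$ be the convex set of pairs $(q,\beta)$, where $q$ is a table satisfying (2), $\beta\in[1,d+1]^O$, and
$$\frac\beta{1+\delta}\in\mathcal B,\qquad q_{j,\pi}(e)\ge1-\delta-\frac{\beta(o)}{2\tau_j}\quad\text{for all }j\ge1,\ \pi,\ e\in\mathcal P,\ o\in e.\tag{8}$$

Apply Lemma 1 to each outcome of $T^*$. This gives a random multiway tree whose vector of expected depths $\beta^*$ lies in $[1,d]^O$. It also lies in $\mathcal B$, by downward closure. Let $q^*$ be its table from Case 2 of Lemma 2.

Take any table $q$ within $\ell_\infty$ distance $\eta/4$ of $q^*$, and any $\beta$ with $\beta^*\le\beta\le\beta^*+(\eta/4)\mathbf 1$. Inequalities (2) hold as before. The first condition in (8) holds since $\beta/(1+\delta)\le\beta^*$. The second holds since $\eta/4\le\delta$ and $\beta\ge\beta^*$. So $R$ again contains a cube of side $\eta/4$.

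Condition (8) implies (3) for the budgets $\beta$, with $\theta=1/2-\delta\ge1/3$. Run the ellipsoid method as in B.3, now testing the ranges of $q$ and $\beta$ and condition (8), with the help of the oracle for $\mathcal B$. It ends with a vector $b=\beta/(1+\delta)\in\mathcal B$ and a multiway tree $M$ with
$$\mathrm{depth}_M\le(1+\delta)\lambda_{1/2-\delta}\,b.$$
For $\delta$ small enough, the coefficient of $\ln m$ is at most $2+\varepsilon$, and Lemma 1 yields (1).

It remains to prove the last sentence of the theorem, for both items. Replace the attributes by at most $nd$ binary ones, one for each distinct threshold test. This does not change $m$. Multiway trees of the new instance are threshold trees of the original one, and conversely, with the same depths. The arguments above, applied to the new instance, give a tree with $\mathrm{depth}_T\le\lambda b$. This tree also satisfies (1). $\square$

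### B.5 Proof of Corollary 1

Consider one norm $f$. We have $f(\mathbf 1)\le\mathrm{expl}^*_f\le d\,f(\mathbf 1)$. For $t=(1+\delta)^if(\mathbf 1)$, $i=0,1,\dots$, run the algorithm of B.4 on $\mathcal B_t=\{b\ge0:f(b)\le t\}$, using subgradients for separation. Abandon a run if it exceeds its time bound.

Any output satisfies the conclusion of B.4, whether or not the hypothesis holds, and an output is guaranteed once $t\ge\mathrm{expl}^*_f$. The first success therefore has $t\le(1+\delta)\mathrm{expl}^*_f$. For $\delta$ small enough, it gives a multiway tree $M_f$ with $f(\mathrm{depth}_{M_f})\le\lambda\,\mathrm{expl}^*_f$.

Now execute $M_{f_1},\dots,M_{f_k}$ in round-robin order, and stop when one of them reaches a leaf. This is a multiway tree $M$ with $\mathrm{depth}_M\le k\,\mathrm{depth}_{M_{f_i}}$ for every $i$. The tree $T$ of Lemma 1 then satisfies $f_i(\mathrm{expl}_T)\le k\lambda\,\mathrm{expl}^*_{f_i}$ and
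$$f_i(\mathrm{depth}_T)\le2k\lambda\,\mathrm{expl}^*_{f_i}+f_i(\mathbf 1)\log n\le(2k\lambda+\log n)\,\mathrm{depth}^*_{f_i}.$$
To obtain $T'$, build $M$ for the instance with binary attributes described in B.4. $\square$

## C Proof of Theorem 2

We use two known gap reductions from a formula $\varphi$.

**Fact 1** (Dinur–Steurer [7], Moshkovitz [17]). *For every $\alpha>0$, a polynomial-time reduction maps $\varphi$ to a set system on a universe $U_0$ with $|U_0|\ge|\varphi|$, and to an integer $\kappa_0\ge1$, with the following properties. If $\varphi$ is satisfiable, there is a cover by at most $\kappa_0$ sets. Otherwise, every cover has more than $(1-\alpha)\kappa_0\ln|U_0|$ sets.*

The size condition reflects their construction. The universe has a block for each vertex on one side of a label cover instance, and that instance can first be enlarged by disjoint copies. We may assume that the sets together cover $U_0$.

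**Fact 2** (Guruswami–Lee [13]). *For every $k\ge2$, a polynomial-time reduction maps $\varphi$ to a $2k$-uniform hypergraph $(V,E)$ with the following properties. If $\varphi$ is satisfiable, some 2-coloring gives every hyperedge at least $k-1$ vertices of each color. Otherwise, every $k$-coloring has a monochromatic hyperedge.*

### C.1 Proof of Item 1: Budgets

This is the standard reduction (compare [6, 16]). Take the elements of $U_0$ as objects of class 1, and the indicators of the sets as attributes. Add one object of class 0 whose attributes are all zero. Then $m=|U_0|$.

A cover of size $\kappa_0$ gives a tree with all depths at most $\kappa_0$. Conversely, in any tree the attributes on the path of the class-0 object form a cover. Give every object the budget $\kappa_0$, take $\alpha<\varepsilon$, and pad $\varphi$ so that $(\varepsilon-\alpha)\ln m\ge C$. An algorithm for Item 1 would then distinguish the two cases of Fact 1. $\square$

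### C.2 Proof of Item 2: Group averages

**Construction of the hard instance.** The idea is to make the tree solve $k$ set cover instances for each vertex of a hypergraph, in an order of its choice. Given a balanced coloring, it can use opposite orders for the two colors, and then each group finishes about halfway on average. If the hypergraph has no proper $k$-coloring, some group consists only of objects that finish last.

Fix a small $\alpha>0$ and a large integer $k$. Let $(V,E)$ be given by Fact 2, with $V=\{1,\dots,|V|\}$. Apply Fact 1 to a padded copy of the same formula, so that
$$|U_0|\ge(k|V|^3)^{1/\alpha}.$$
Let $(U,\mathcal F)$ consist of $|V|$ disjoint copies of this set system, and put $\kappa=|V|\kappa_0$. Then $\kappa\ge|V|$. The minimum cover has size at most $\kappa$ if $\varphi$ is satisfiable, and more than $(1-\alpha)\kappa\ln|U_0|$ otherwise.

The instance is as follows.

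- *Objects.* For each $v\in V$ there is an object $o_v$ of class 0. For each $v\in V$, $i\in[k]$ and $u\in U$ there is an object $(v,i,u)$ of class 1.
- *Attributes.* A selector attribute has value $v$ on $o_v$ and on each $(v,i,u)$. For $i\in[k]$ and $F\in\mathcal F$, the attribute $a_{i,F}$ is 1 on the objects $(v,i,u)$ with $u\in F$, and 0 on all others.
- *Groups.* For each hyperedge $h$, each $i\in[k]$ and each map $u:h\to U$, there is a group $\{(v,i,u(v)):v\in h\}$.

There are at most $|E|\,k\,|U|^{2k}$ groups, so the construction takes polynomial time. Moreover,
$$m=k|V|^3|U_0|\le|U_0|^{1+\alpha}.\tag{9}$$

**Analysis.** We bound depth from above in the satisfiable case, and explanation size from below in the other. Since $\mathrm{expl}_T\le\mathrm{depth}_T$, the resulting gap applies to both measures.

**Lemma 4.** *If $\varphi$ is satisfiable, some tree $T$ has $f_{\mathcal G}(\mathrm{depth}_T)\le\kappa(k+4)/2$.*

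*Proof.* Fix a cover of size at most $\kappa$ and a 2-coloring as in Fact 2. First determine $v$ by binary search on the selector, using at most $\lceil\log|V|\rceil\le\kappa$ tests.

Next go through the indices $i\in[k]$, in increasing order if $v$ has the first color and in decreasing order otherwise. For each $i$, test $a_{i,F}$ for the sets $F$ of the cover. A value 1 leads to a leaf of class 1. If all values are 0, only $o_v$ remains.

The object $(v,i,u)$ has depth at most $\kappa(1+\rho)$, where its position $\rho$ is $i$ or $k+1-i$, according to the color of $v$. A group splits into $k-1$ pairs with opposite colors and two further objects. Its positions therefore sum to at most $(k-1)(k+1)+2k$, and their average is at most $k/2+1$. So its average depth is at most $\kappa(k/2+2)$. $\square$

**Lemma 5.** *If $\varphi$ is unsatisfiable, every tree $T$ has $f_{\mathcal G}(\mathrm{expl}_T)>k(1-\alpha)\kappa\ln|U_0|$.*

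*Proof.* Fix $v$ and consider the path of $o_v$. Every object $(v,i,u)$ must leave this path, because it has the other class. It can leave only at a test on an attribute $a_{i,F}$ with $u\in F$, since it agrees with $o_v$ on all other attributes.

Let $\nu$ be the last node at which one of these objects leaves, and let $(v,i(v),u(v))$ be an object leaving there. For every $i\in[k]$, the sets $F$ such that $a_{i,F}$ is tested on the path up to and including $\nu$ cover $U$. All these tests lie on the path of $(v,i(v),u(v))$, and attributes with different indices $i$ are distinct. Hence this object has explanation size greater than $k(1-\alpha)\kappa\ln|U_0|$.

The map $v\mapsto i(v)$ is a $k$-coloring. By Fact 2 it is constant on some hyperedge $h$. Then $\{(v,i(v),u(v)):v\in h\}$ is a group, and all its members exceed the stated bound. $\square$

By (9), the ratio between the bounds in Lemmas 5 and 4 is at least
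$$2\cdot\frac{1-\alpha}{1+\alpha}\cdot\frac k{k+4}\cdot\ln m.$$
This exceeds $(2-\varepsilon)\ln m+C$ when $\alpha$ is small enough, $k$ is large enough and $\varphi$ is sufficiently padded. Evaluating $f_{\mathcal G}$ on the tree returned by an algorithm for Item 2 would therefore decide whether $\varphi$ is satisfiable. This proves Theorem 2. $\square$
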